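# Quantum variance reduction for data valuation: all Shapley values at the cost of one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data Shapley prices each of $n$ training points by its average marginal contribution. Permutation sampling reaches standard deviation $\sigma_i/\sqrt m$ for point $i$, and stratification lowers $\sigma_i$, but both train on the order of $mn$ models. We prove that a quantum computer removes the factor $n$. For every bounded utility, $\tilde O(m)$ coherent trainings estimate all $n$ values, each to within its own $\sigma_i/\sqrt m$ plus an arbitrarily small tolerance. This needs no assumption on the learner and no knowledge of the variances. For uniformly stable learners, we also obtain an exactly unbiased estimate of all $n$ values at the cost of four trainings on the full data set. Finally, we determine the optimal number of trainings up to logarithmic factors. If marginal contributions are bounded by $\beta$, error $\epsilon\beta$ takes $\min\{\epsilon^{-2},\sqrt n\,\epsilon^{-1}\}$ coherent trainings, against $n\epsilon^{-2}$ classical ones.

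## 1 Introduction

A market for training data needs prices that buyers and sellers can recompute and agree on. The standard proposal is data Shapley, which pays each point its average marginal contribution to the performance of a model (Shapley, 1953; Ghorbani and Zou, 2019; Jia et al., 2019a). The average runs over exponentially many training sets, so it is estimated by sampling. The prices are useful only if the sampling error is small compared with the contribution of a single point.

Wu et al. (2022) address this with variance reduced data Shapley (VRDS). They stratify coalitions by their size $k$ and give stratum $k$ a share of the samples proportional to a decreasing function $f(k)$. They recommend $f(k)=(k+1)^a$ with $a\in[-1,-1/2]$, and relate $a=-1$ to uniform stability. The variance is small because each sample compares two models whose training sets differ in one point. For the same reason, each sample serves only that point, and the work is repeated $n$ times.

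This leads to three research questions. *Can all points receive the accuracy of their own marginal contribution samples at the cost of sampling for one point? What does uniform stability add? What is the least number of trainings that any method needs?*

For classical estimators that see only utility values, the answer to the first question is no (Theorem 5.1). We show that it is yes, for every learner, when training can be run in quantum superposition. Give each point a qubit that switches it on or off, and write the utility into the phase. If the game is additive, qubit $i$ is rotated by an angle proportional to its Shapley value, and all the angles can be measured together. Learning games are not additive. Our main step builds, from any game, a signed average of $\tilde O(m)$ random restrictions that is additive in coordinate $i$ up to an error of order $\sigma_i/\sqrt m$. This error does not depend on how noisy the other points are. We call the resulting estimator *coherent data Shapley* (CDS).

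Section 2 reviews earlier work and lists the contributions. Section 3 fixes the notation and the cost model. Section 4 presents the estimators and their complexity, and Section 5 gives the lower bounds. Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work and Contribution

Permutation sampling was analyzed by Castro et al. (2009), and stratified sampling by Maleki et al. (2013) and Castro et al. (2017). Wu et al. (2022) and Watson et al. (2023) use stability to allocate samples among strata. Another family of estimators reuses every utility value for all players (Kolpaczki et al., 2024; Li and Yu, 2024; Musco and Witter, 2025; Liu et al., 2026). Their error is governed by the fluctuation of the whole utility, or of a regression residual, which can be $\sqrt n$ times that of one marginal contribution. Fast classical algorithms exist for particular learners, such as nearest neighbors (Jia et al., 2019b). We treat the learner as a black box.

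The closest quantum work is Burge et al. (2024), who apply amplitude estimation to one player's Shapley value and gain a quadratic factor in the precision. Quantum mean estimation (Montanaro, 2015; Kothari and O'Donnell, 2023) gives the same gain relative to $\sigma_i$. Used for all players, these methods remain linear in $n$. The multivariate estimator of Cornelissen et al. (2022) assumes access to the whole random vector, and a vector of marginal contributions takes about $n$ trainings to compute. Qian and Qian (2026) study a different problem, in which the data themselves are quantum states.

Reading many slopes from one phase is the idea of Bernstein and Vazirani (1997) and Jordan (2005). Later gradient algorithms (Gilyén et al., 2019; Chakrabarti et al., 2020; Ozgul et al., 2025) either probe a region so small that the function is almost linear there, or pay a polynomial factor in the dimension. A game has no small regions, since a point is either in a coalition or out of it.

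Several of our tools are borrowed:

- The weights in Lemma 4.1 are those of central differences, as in Gilyén et al. (2019). Signed mixtures of noise operators that isolate the linear part of a function go back to Pisier (1980).
- Lemma 4.2 is a form of robust phase estimation (Kitaev, 1995; Kimmel et al., 2015).
- The Fourier series in Theorem 4.3 underlies the shift rules of Theis (2023).
- The quantum lower bound uses a reduction from recovering parities, following Cornelissen et al. (2022), and the polynomial method (Beals et al., 2001).

The contributions are the following.

- **Every utility.** CDS matches the error of $m$ permutations for every player with $\tilde O(m)$ trainings instead of $mn$ (Theorem 4.1). Its stratified version matches the best allocation over dyadic strata, for each player separately, at the cost of $\tilde O(m)$ trainings on the full data set (Theorem 4.2).
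- **Stable learners.** A second estimator is exactly unbiased and has explicit constants. One round costs at most four full trainings and serves all players (Theorem 4.3).
- **Optimality.** We prove quantum and classical lower bounds that are tight up to logarithms (Theorem 5.1). At constant relative accuracy, the numbers of trainings differ exponentially.

| Method | Trainings, up to logarithms |
|---|---|
| Permutation or stratified sampling (classically optimal) | $n/\epsilon^2$ |
| Quantum mean estimation, player by player | $n/\epsilon$ |
| CDS (optimal) | $\min\{1/\epsilon^2,\ \sqrt n/\epsilon\}$ |

*Table 1. Estimating all $n$ values to error $\epsilon\beta$ when marginal contributions are bounded by $\beta$.*

## 3 Preliminaries

### 3.1 Data Shapley and Its Strata

Let $N=\{1,\dots,n\}$ index the training points, with $n\ge2$. The utility $U(S)$ is the performance of the model trained on $S\subseteq N$, with any random seed fixed, shifted so that $U(\varnothing)=0$. It takes values in a known finite set. We call $U$ *normalized* if any two of its values differ by at most 1, as holds for test accuracy. Write
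$$\Delta_i(S)=U(S\cup\{i\})-U(S\setminus\{i\}).$$
Let $\phi_{i,k}$ be the mean of $\Delta_i(S)$ over the $k$-subsets of $N\setminus\{i\}$. Let $S_t$ contain each player independently with probability $t$. The Shapley value is
$$\phi_i=\frac1n\sum_{k=0}^{n-1}\phi_{i,k}=\int_0^1\mathbb E\,\Delta_i(S_t)\,dt. \tag{1}$$
The second form is due to Owen (1972). One can think of $t$ as the arrival time of $i$ when all players arrive at independent uniform times.

A *stratum* is an interval $I\subseteq[0,1]$ of length $w>0$. Let $\mu_{i,I}$ and $\sigma_{i,I}$ be the mean and standard deviation of $\Delta_i(S_t)$ for $t$ uniform on $I$. Put $\|\sigma_I\|=(\sum_i\sigma_{i,I}^2)^{1/2}$. For $I=[0,1]$, the mean is $\phi_i$, and $\sigma_i:=\sigma_{i,[0,1]}$ is the standard deviation of one permutation sample.

**Definition 3.1.** Let $\beta_0\ge\dots\ge\beta_{n-1}>0$. A utility is *stable with profile* $(\beta_k)$ if $|\Delta_i(S)|\le\beta_{|S|}$ for all $i$ and all $S\subseteq N\setminus\{i\}$. Its *scale* is $B=\frac1n\sum_k\beta_k$.

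By (1), $|\phi_i|\le B$. The negative validation loss of a uniformly stable learner is a stable utility. Regularized learning with a convex Lipschitz loss gives $\beta_k=O(1/(k+1))$ (Bousquet and Elisseeff, 2002), so that $B=O(\log n/n)$.

### 3.2 Coherent Training

A coherent training, or *query*, of size $K$ is the unitary
$$|S\rangle|y\rangle\mapsto|S\rangle\,\big|\,y\oplus U(S)\mathbf 1\{|S|\le K\}\big\rangle .$$
It is obtained by running the training and evaluation program reversibly. A classical query evaluates one coalition $S$ and has size $|S|$. The *training cost* of an algorithm is the sum of the sizes of its queries, so one training on the full data set costs $n$.

Other operations are not charged. Queries may be chosen adaptively, and all counts are worst-case. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithms of $n$, $m$, $1/\epsilon$, $1/\delta$ and $1/\tau$. We write $H_n=\sum_{k=1}^n1/k$.

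Two queries apply the phase $e^{\mathrm i\theta U(S)}$ for any real $\theta$: compute the utility, rotate, and uncompute.

Let $X_i,Y_i$ be the Pauli operators of qubit $i$, and put $\chi_i(\psi)=\langle X_i\rangle_\psi+\mathrm i\langle Y_i\rangle_\psi$. All the $X_i$ can be measured on one copy of $\psi$, and all the $Y_i$ on another. The outcomes are $\pm1$. Since $X+\mathrm iY=2|0\rangle\langle1|$, a state $\psi=\sum_S\psi(S)|S\rangle$ has
$$\chi_i(\psi)=2\sum_{S\not\ni i}\overline{\psi(S)}\,\psi(S\cup\{i\}). \tag{2}$$

We identify $s\in\{\pm1\}^n$ with the set $\{i:s_i=1\}$, and $\mathbb E_s$ denotes the uniform average. For a real function $G(s)$, let $\partial_iG(s)$ be its value with $s_i=1$ minus its value with $s_i=-1$. By (2), the state $\psi^G_\theta=2^{-n/2}\sum_se^{\mathrm i\theta G(s)}|s\rangle$ has $\chi_i=\mathbb E_se^{\mathrm i\theta\partial_iG(s)}$. Hence, for real $c$ and $\theta>0$,
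$$|\chi_i(\psi_\theta^G)-e^{\mathrm i\theta c}|\le\theta\,\big(\mathbb E_s(\partial_iG(s)-c)^2\big)^{1/2}. \tag{3}$$

The following result is used only for part (b) of Theorem 4.1.

**Lemma 3.1** (Kothari and O'Donnell, 2023, Theorem 1.1). *Suppose a quantum circuit generates a real random variable $y$ on a finite probability space. For every integer $M\ge1$, there is a quantum algorithm that makes $O(M)$ controlled calls to the circuit and its inverse, and estimates $\mathbb Ey$ to within $\sqrt{\operatorname{Var}y}/M$ with probability at least $2/3$. It needs no bound on the variance.*

## 4 Coherent Data Shapley

### 4.1 Making a Game Nearly Additive

Fix a stratum $I$ of length $w$ and a number $m\ge1$. Put $D=\lceil\log_2(4m)\rceil$, $\gamma=4^{-D}$ and $J=\{\pm1,\dots,\pm D\}$. Let $\ell(t)$ be the distance from $t$ to the nearer end of $I$, and let $I'=\{t\in I:\ell(t)\ge\gamma w/2\}$. Define
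$$\lambda_j=(-1)^{j+1}\frac{\binom{2D}{D+j}}{\binom{2D}{D}},\qquad Z=2\ln\frac1\gamma,\qquad p=\frac{(1-\gamma)w}{H_DZ},\qquad\kappa=\frac{4D^2}{p}=\tilde O(1/w).$$

A random *probe* is drawn from three independent ingredients:

1. a time $t\in I'$ with density $1/(Z\ell(t))$;
2. an index $j\in J$ with probability $1/(2H_D|j|)$;
3. uniform arrival times $u_1,\dots,u_n\in[0,1]$.

For $s\in\{\pm1\}^n$, the probe selects the coalition
$$S_\omega(s)=\Big\{i:\ u_i<t+\frac{j}{2D}\,\ell(t)\,s_i\Big\}.$$
Call $i$ *active* if its membership depends on $s_i$. Let $A$ be the set of active players and $S_0$ the set of players that are always present. Then $S_\omega(s)=S_0\cup\{i\in A:s_i=\operatorname{sgn}j\}$, so the probe is described by $\omega=(j,A,S_0)$, which ranges over a finite set. Define
$$g_\omega(s)=\frac{2D}{p}\operatorname{sgn}(j)\,\lambda_j\,U(S_\omega(s)),\qquad W_i(\omega)=\frac{2D}p\,\lambda_j\,\mathbf 1\{i\in A\}.$$
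These satisfy
$$\partial_ig_\omega(s)=W_i(\omega)\,\Delta_i(S_\omega(s)). \tag{4}$$
Thus one training carries a weighted marginal contribution of every active player in its differences. The next lemma shows that the mean of this contribution hardly depends on $s$.

**Lemma 4.1.** *We have $\mathbb EW_i=1$ and $\mathbb EW_i^2\le\kappa$. Let $F(S)$ be a real function of $S\setminus\{i\}$. Let $\mu$ and $\sigma$ be the mean and standard deviation of $F(S_t)$ for $t$ uniform on $I$. Then*
$$\mathbb E_s\mathbb E_\omega\big[W_i^2F(S_\omega(s))^2\big]\le2\kappa(\mu^2+\sigma^2), \tag{5}$$
$$\mathbb E_s\big(\mathbb E_\omega[W_iF(S_\omega(s))]-\mu\big)^2\le\sigma^2/m^2. \tag{6}$$

### 4.2 CDS and Its Complexity Analysis

By (3), the useful frequencies $\theta$ for player $i$ depend on its unknown noise level. We use all powers of two. Frequencies that are too high for a player do little harm, because they only affect the low-order digits of its estimate.

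**Lemma 4.2.** *Let $\delta,\tau\in(0,1/2)$ and $R=\lceil\log_2(4/\tau)\rceil$. Let $\psi_\theta$, for $\theta=1,2,4,\dots,2^R$, be states with $n$ designated qubits. From $O(\log(nR/\delta))$ copies of each, one can compute $\hat c_1,\dots,\hat c_n$ such that the following holds with probability at least $1-\delta$. For every $i$, $c\in[-2,2]$ and $v\ge0$, if*
$$|\chi_i(\psi_\theta)-e^{\mathrm i\theta c}|\le\tfrac14\quad\text{for all these }\theta\text{ with }\theta v\le1,$$
*then $|\hat c_i-c|\le9v+\tau$.*

**Algorithm 1: CDS on one stratum**

*Input:* a utility $U$, a stratum $I$, and parameters $m,\delta,\tau$.

1. Draw $L=\lceil2\kappa m\rceil$ independent probes $\omega_1,\dots,\omega_L$. Put $G=\frac1L\sum_lg_{\omega_l}$ and $\bar W_i=\frac1L\sum_lW_i(\omega_l)$.
2. Apply Lemma 4.2, with failure probability $1/10$, to the states $\psi^G_\theta$. Each copy takes $2L$ queries.
3. For each $i$, record $\hat c_i/\bar W_i$ if $\bar W_i\in[1/2,3/2]$, and record 0 otherwise.
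4. Repeat Steps 1–3 independently $O(\log(n/\delta))$ times, and return the median for each player.

**Theorem 4.1.** *Let $U$ be any normalized utility and $I$ a stratum of length $w$. Let $m\ge1$ and $\delta,\tau\in(0,1/2)$. With $\tilde O(m/w)$ queries one can compute vectors $\hat\mu$ and $\tilde\mu$ such that, with probability at least $1-\delta$, for all $i$,*
$$\text{(a)}\ \ |\hat\mu_i-\mu_{i,I}|\le\frac{\sigma_{i,I}}{\sqrt m}+\tau,\qquad\qquad\text{(b)}\ \ |\tilde\mu_i-\mu_{i,I}|\le\frac{\|\sigma_I\|}{m}+\tau .$$
*In particular, $\tilde O(m)$ queries estimate every $\phi_i$ to within $\sigma_i/\sqrt m+\tau$.*

Part (a) is Algorithm 1 with adjusted constants. Part (b) replaces the average over probes by quantum mean estimation. When the variances are comparable, (b) is the better bound for $m>n$. The tolerance $\tau$ enters the cost only through its logarithm. The theorem covers discontinuous metrics such as accuracy, and unstable learners such as decision trees.

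We now stratify. Let $\bar h=\lceil\log_2n\rceil$ and $I_0=[0,2^{-\bar h}]$. For $1\le h\le\bar h$, let $I_h=[2^{h-1-\bar h},2^{h-\bar h}]$. Write $w_h$ for the length of $I_h$. Short strata need more queries, but their coalitions are smaller in the same proportion.

**Theorem 4.2.** *Let $U,m,\delta,\tau$ be as in Theorem 4.1. At training cost $\tilde O(mn)$ one can compute $\hat\phi$ and $\tilde\phi$ such that, with probability at least $1-\delta$, for all $i$,*
$$|\hat\phi_i-\phi_i|\le\frac1{\sqrt m}\sum_hw_h\sigma_{i,I_h}+\tau,\qquad|\tilde\phi_i-\phi_i|\le\frac1m\sum_hw_h\|\sigma_{I_h}\|+\tau. \tag{7}$$
*Suppose also that the mean of $\Delta_i(S)^2$ over the $k$-subsets of $N\setminus\{i\}$ is at most $d_i^2f(k)^2$, where $d_i\ge0$ and $f\ge0$ is non-increasing. Then, with $\bar f=\frac1n\sum_kf(k)$,*
$$\sum_hw_h\sigma_{i,I_h}\le73\,d_i\bar f,\qquad\sum_hw_h\|\sigma_{I_h}\|\le73\,\|d\|_2\,\bar f. \tag{8}$$

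**Remark 4.1.** The first term in (7) is the standard deviation of classical stratified sampling on these strata, with $m$ samples allocated optimally for player $i$. That allocation requires the true variances, which CDS does not need. These strata are coarser than the $n$ size strata of VRDS. Under the second-moment hypothesis, however, the VRDS allocation guarantees standard deviation $d_i\bar f/\sqrt m$, and (8) matches this up to a constant without knowing $f$.

### 4.3 An Unbiased Estimator for Stable Learners

Uniform stability gives a further benefit. A qubit reports the sine of a marginal contribution. On a bounded interval, the identity function is an exact signed mixture of sines. Choosing the frequency at random therefore removes all bias.

For $0\le k<n$, define
$$b_k=\min\{n,2k+1\},\qquad\alpha_k=\frac{\sqrt{(b_k-k)(k+1)}}{b_k},\qquad\Lambda=\frac1n\sum_k\frac{\beta_k}{\alpha_k}.$$

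**Algorithm 2: One round of unbiased CDS**

*Input:* a utility $U$ that is stable with a known profile $(\beta_k)$.

1. Draw $k$ with probability $\beta_k/(n\Lambda\alpha_k)$. Independently draw $l\in\{0,1,\dots\}$ with probability $8/(\pi^2(2l+1)^2)$. Put $\theta=(2l+1)\pi/(2\beta_k)$.
2. Place the players on a cycle in uniformly random order. Cover the cycle by $\lceil n/b_k\rceil$ consecutive blocks of $b_k$ players, the last one wrapping around.
3. For each block $P$, prepare the following state and measure $Y$ on each of its qubits:
$$\frac1{\sqrt2}\sum_{S\subseteq P,\ |S|\in\{k,k+1\}}\binom{b_k}{|S|}^{-1/2}e^{\mathrm i\theta U(S)}|S\rangle .$$
4. Return $\hat\phi_i=(-1)^l\Lambda y_i$, where $y_i$ is the outcome for $i$ in the first block that contains it.

**Theorem 4.3.** *One round of Algorithm 2 has training cost at most $4n$. Its output satisfies $\mathbb E\hat\phi_i=\phi_i$ and $|\hat\phi_i|\le4B$ for every $i$. The average of $m$ rounds has variance at most $16B^2/m$ in every coordinate. If*
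$$m\ge32\,\epsilon^{-2}\ln(2n/\delta),$$
*then all $n$ errors are at most $\epsilon B$ with probability at least $1-\delta$.*

**Remark 4.2.** For $k<n/2$ we have $\alpha_k\in[1/2,1]$. On these strata, Step 1 is the VRDS allocation with $f(k)=\beta_k$, up to a factor of two. For $\beta_k=O(1/(k+1))$, the theorem gives all values to within $\epsilon/n$ at the cost of $O(\epsilon^{-2}\log^2n\,\log(n/\delta))$ full trainings.

## 5 Lower Bounds

We now show that neither rate in Theorem 4.1 can be improved beyond logarithms, and that classical estimators must pay the factor $n$.

**Theorem 5.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $\beta>0$, $0<\epsilon\le c_0$ and $n\ge C\log^3(1/\epsilon)$. There is a finite family of utilities with all $|\Delta_i(S)|\le\beta$ such that the following holds. Suppose an estimator attains $\max_i|\hat\phi_i-\phi_i|\le\epsilon\beta$ with probability at least $2/3$ on each of them. Then its number of queries of size greater than $n/4$ is*
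$$\Omega\Big(\min\Big\{\frac1{\epsilon^2},\ \frac{\sqrt n}{\epsilon\log^{3/2}(1/\epsilon)}\Big\}\Big)$$
*if it is quantum, and*
$$\Omega\Big(\frac{n}{\epsilon^2\log^3(1/\epsilon)\log n}\Big)$$
*if it is classical.*

**Corollary 5.1.** *Let $n$ and $\epsilon$ be as in Theorem 5.1, and require success probability $2/3$.*

1. *For utilities with marginal contributions bounded by $\beta$, the optimal number of queries for error $\epsilon\beta$ in all coordinates is $\tilde\Theta(\min\{\epsilon^{-2},\sqrt n/\epsilon\})$ for quantum estimators and $\tilde\Theta(n/\epsilon^2)$ for classical ones.*
2. *Let $\beta_k=(k+1)^a$ with $-1\le a\le0$, and let $\epsilon\le c_0/H_n$. For utilities stable with this profile, the optimal training cost for error $\epsilon B$ in all coordinates is $\tilde\Theta(n\min\{\epsilon^{-2},\sqrt n/\epsilon\})$ for quantum estimators and $\tilde\Theta(n^2/\epsilon^2)$ for classical ones.*

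**Remark 5.1.** Every stable utility comes from some uniformly stable learner: let the model be the number $U(S)$, and let its loss be a constant minus that number. Uniform stability alone therefore cannot remove the classical factor $n$. The lower bounds do not apply to methods that use the internal structure of a particular learner.

## 6 Conclusion

With coherent training, all $n$ points can be valued with the accuracy of their own marginal contribution samples, at roughly the cost of sampling for one point. This holds for every bounded utility and combines with stratification. Under uniform stability the estimator can be made exactly unbiased. The worst-case rates are optimal up to logarithms. In the settings of Corollary 5.1, at fixed or inverse-logarithmic relative accuracy, the number of trainings falls from nearly linear to polylogarithmic in $n$, and the training cost from nearly quadratic to nearly linear.

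The results are theoretical, and we report no experiments. Using them at scale would require a fault-tolerant quantum computer that can run the training program reversibly. We have not optimized the logarithmic factors. We also leave open whether Theorem 4.1(a) has an exactly unbiased version for arbitrary utilities.

## Appendix

### Appendix A: Proof of Lemma 4.1

**The weights.** A finite difference of order $2D$ annihilates polynomials of lower degree. Thus $\sum_{j=-D}^D(-1)^j\binom{2D}{D+j}j^d=0$ for $0\le d<2D$. Put $\nu_d=\sum_{j\in J}\lambda_j(j/2D)^d$. Then $\nu_0=1$, and $\nu_d=0$ for $1\le d<2D$. Since $|\lambda_j|\le1$ and $|j/2D|\le1/2$,
$$|\nu_d|\le2D\,4^{-D}\le2^{-D}\qquad\text{for all }d\ge1. \tag{A.1}$$

**Conditioning on activity.** We have $|I'|=(1-\gamma)w$ and $\int_{I'}dt/\ell(t)=Z$. Given $(t,j)$, player $i$ is active with probability $|j|\ell(t)/D$. The joint density of $(t,j)$ and the event $i\in A$ is therefore
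$$\frac1{Z\ell(t)}\cdot\frac1{2H_D|j|}\cdot\frac{|j|\ell(t)}D=\frac1{2DH_DZ}.$$
Hence $\mathbb P(i\in A)=p$. Given $i\in A$, the pair $(t,j)$ is uniform on $I'\times J$, and the other arrival times are still independent and uniform. It follows that $\mathbb EW_i=\sum_j\lambda_j=1$ and $\mathbb EW_i^2\le(2D/p)^2p=\kappa$.

**Proof of (5).** Fix $(t,j)$ and let $s$ be uniform. The players other than $i$ then belong to $S_\omega(s)$ independently with probability $t$. The left side of (5) is thus at most
$$\kappa\,\mathbb E_{t\sim I'}\mathbb EF(S_t)^2\le\frac{\kappa(\mu^2+\sigma^2)}{1-\gamma}\le2\kappa(\mu^2+\sigma^2).$$

**Proof of (6).** Since $\mathbb EW_i=1$, we may subtract $\mu$ from $F$ and assume $\mu=0$. Let $x_l$ indicate that $l\in S$. Expand $F$ in the orthonormal basis for the law of $S_t$:
$$F=\sum_{T\subseteq N\setminus\{i\}}\hat F_t(T)\prod_{l\in T}\frac{x_l-t}{\sqrt{t(1-t)}}.$$
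Put $e(t)=\ell(t)/\sqrt{t(1-t)}$. This is at most 1, because $\ell(t)\le\min\{t,1-t\}$. Given $s,t,j$ and $i\in A$, the $x_l$ with $l\ne i$ are independent with means $t+\frac j{2D}\ell(t)s_l$. Therefore
$$\mathbb E_\omega[W_iF(S_\omega(s))]=\mathbb E_{t\sim I'}\sum_T\hat F_t(T)\,e(t)^{|T|}\,\nu_{|T|}\prod_{l\in T}s_l .$$

The term $T=\varnothing$ is the mean of $F(S_t)$ over $I'$. The mean over $I$ is zero, and $I\setminus I'$ has relative length $\gamma$. By Cauchy–Schwarz, this term has absolute value at most $\sqrt\gamma\,\sigma/(1-\gamma)\le2\cdot2^{-D}\sigma$.

For the other terms, apply Jensen's inequality in $t$, Parseval's identity in $s$, and (A.1). Their sum has mean square at most
$$4^{-D}\,\mathbb E_{t\sim I'}\sum_T\hat F_t(T)^2\le\frac{4^{-D}\sigma^2}{1-\gamma}\le(2\cdot2^{-D}\sigma)^2.$$
The total $L^2$ norm in $s$ is at most $4\cdot2^{-D}\sigma\le\sigma/m$. ∎

### Appendix B: Proof of Lemma 4.2

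Measure $X$ on every designated qubit of half the copies, and $Y$ on the other half. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical value $\hat\chi_{i,r}$ is within $1/4$ of $\chi_i(\psi_{2^r})$. Assume this event, and fix $i$.

Put $c^{(-1)}=0$. For $r=0,\dots,R$, let $c^{(r)}$ be a solution of
$$2^rx\equiv\arg\hat\chi_{i,r}\pmod{2\pi}$$
that is nearest to $c^{(r-1)}$, with $\arg0=0$. Return $\hat c_i=c^{(R)}$. The solutions have spacing $2\pi2^{-r}$, so always
$$|c^{(r)}-c^{(r-1)}|\le\pi2^{-r}. \tag{B.1}$$

Let $c$ and $v$ satisfy the hypothesis. If $v>1$, then (B.1) gives $|\hat c_i-c|\le2\pi+2\le9v$.

Otherwise let $r_*$ be the largest $r\le R$ with $2^rv\le1$. For $r\le r_*$ we have $|\hat\chi_{i,r}-e^{\mathrm i2^rc}|\le1/2$. So some solution $x_r$ lies within $(\pi/6)2^{-r}$ of $c$.

We claim that $c^{(r)}=x_r$ for $r\le r_*$. For $r=0$ this holds because $|x_0|\le2+\pi/6<\pi$. For $r\ge1$, induction gives $|x_r-c^{(r-1)}|\le(\pi/6+\pi/3)2^{-r}<\pi2^{-r}$, so $x_r$ is the nearest solution.

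Using (B.1) for the remaining steps,
$$|\hat c_i-c|\le(\pi/6+\pi)2^{-r_*}\le4\cdot2^{-r_*}.$$
If $r_*=R$, this is at most $\tau$. If $r_*<R$, then $2^{-r_*}<2v$, and it is at most $8v$. ∎

### Appendix C: Proof of Theorem 4.1

We omit the subscript $I$. Note that $|\mu_i|\le1$.

**(a)** Consider one pass through Steps 1–3 of Algorithm 1, with $m\ge40$. Fix $i$ and let $F=\Delta_i-\mu_i$. By (4),
$$\partial_iG(s)-\bar W_i\mu_i=\frac1L\sum_{l=1}^LW_i(\omega_l)F(S_{\omega_l}(s)).$$
Let $v_i^2$ be the mean square of this expression over $s$. For fixed $s$, the summands are independent and identically distributed. Bounding their mean by (6) and their variance by (5) gives
$$\mathbb E\,v_i^2\le\frac{\sigma_i^2}{m^2}+\frac{2\kappa\sigma_i^2}L\le\frac{2\sigma_i^2}m .$$
By Markov's inequality, $v_i^2\le40\sigma_i^2/m$ except with probability $1/20$. Also $\mathbb E\bar W_i=1$ and $\operatorname{Var}\bar W_i\le\kappa/L\le1/(2m)$. So $\bar W_i\in[1/2,3/2]$ except with probability $2/m\le1/20$.

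Condition on probes for which both events hold. By (3), the hypothesis of Lemma 4.2 holds with $c=\bar W_i\mu_i$ and $v=4v_i$. Thus, with overall probability at least $4/5$,
$$|\hat c_i/\bar W_i-\mu_i|\le2(36v_i+\tau)\le456\,\sigma_i/\sqrt m+2\tau .$$
By Hoeffding's inequality and a union bound, the medians satisfy this bound for all $i$ with probability at least $1-\delta$. Replacing $m$ by $456^2m$ and $\tau$ by $\tau/2$ proves (a). The number of queries is $\tilde O(L)=\tilde O(m/w)$.

**(b)** There are three steps.

*Step 1: centering.* Apply (a) with $m=1$ and failure probability $\delta/2$. Clip the results to $[-1,1]$ and call them $\mu_i^0$. Assume that $|\mu^0_i-\mu_i|\le\sigma_i+\tau$ for all $i$.

The game $U'(S)=U(S)-\sum_{i\in S}\mu^0_i$ has stratum means $\mu_i'=\mu_i-\mu_i^0\in[-2,2]$ and the same standard deviations as $U$. Put
$$V^2=\sum_i(\mu_i'^2+\sigma_i^2),\qquad\text{so that}\qquad V\le2\|\sigma\|+\sqrt n\,\tau .$$

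Let $g'_\omega$ be the probe function of $U'$. For fixed $s$, define the random variable $y_s=g'_\omega(s)-g'_\omega(s')$, where $s'$ is uniform and independent of $\omega$. Let $\bar G(s)=\mathbb Ey_s$. It differs from $\mathbb E_\omega g'_\omega(s)$ by a constant. So (4) and (6) give
$$\mathbb E_s(\partial_i\bar G(s)-\mu_i')^2\le\sigma_i^2/m^2\le V^2/m^2. \tag{C.1}$$
The Poincaré inequality on the cube states that $\operatorname{Var}_sg\le\frac14\sum_i\mathbb E_s(\partial_ig)^2$. With (4) and (5), it gives
$$\mathbb E_s\operatorname{Var}y_s\le2\,\mathbb E_\omega\operatorname{Var}_sg'_\omega\le\kappa V^2. \tag{C.2}$$

*Step 2: preparing $\psi_\theta^{\bar G}$ approximately.* A circuit controlled on $s$ generates $y_s$ with $O(1)$ queries. Apply Lemma 3.1 with $M=\lceil m\sqrt\kappa\rceil$, and take the median of a constant number of repetitions. The result $z$ is within $\sqrt{\operatorname{Var}y_s}/M$ of $\bar G(s)$, except with probability $1/1600$. After deferring measurements, this procedure is a unitary $E_s$ on a work register.

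Start from the uniform superposition over $s$. Apply $E_s$, then the phase $e^{\mathrm i\theta z}$, then $E_s^{-1}$. Call the resulting state $\psi_\theta$. For each $s$,
$$\big\|E_s^{-1}e^{\mathrm i\theta z}E_s|0\rangle-e^{\mathrm i\theta\bar G(s)}|0\rangle\big\|^2=\mathbb E\big|e^{\mathrm i\theta z}-e^{\mathrm i\theta\bar G(s)}\big|^2\le\frac{\theta^2\operatorname{Var}y_s}{M^2}+\frac1{400}.$$
Averaging over $s$ and using (C.2), we get $\|\psi_\theta-\psi_\theta^{\bar G}\otimes|0\rangle\|\le\theta V/m+1/20$.

*Step 3: readout.* Each operator $X_i\cos\varphi+Y_i\sin\varphi$ has norm 1. So $\chi_i$ changes by at most twice the distance between two unit vectors. With (3) and (C.1), this gives
$$|\chi_i(\psi_\theta)-e^{\mathrm i\theta\mu_i'}|\le3\theta V/m+1/10 .$$
The right side is at most $1/4$ when $\theta\cdot20V/m\le1$. Lemma 4.2, with failure probability $\delta/2$, therefore estimates every $\mu_i'$ to within $180V/m+\tau$. Add $\mu_i^0$ to obtain $\tilde\mu_i$.

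Replacing $m$ by $360m$ and $\tau$ by $\tau/(2\sqrt n)$ proves (b). The number of queries is $\tilde O(1/w+m\sqrt\kappa)=\tilde O(m/w)$. Running (a) and (b) with failure probability $\delta/2$ each gives the joint statement. ∎

### Appendix D: Proof of Theorem 4.2

**Proof of (7).** Put $\zeta=\tau^2/(64n)$ and $K_h=\lceil4nw_h+\ln(1/\zeta)\rceil$. Every $t\in I_h$ is at most $2w_h$. So
$$\mathbb P(|S_t|\ge K_h)\le e^{-K_h}\,\mathbb Ee^{|S_t|}\le e^{(e-1)nt-K_h}\le\zeta .$$

The truncated game $U_h(S)=U(S)\mathbf 1\{|S|\le K_h\}$ is normalized. A query to it is a query to $U$ of size $\min\{K_h,n\}$. On $I_h$, the marginal contributions of $U$ and $U_h$ agree except with probability $\zeta$, and both are bounded by 1. Their means, and their standard deviations, therefore differ by at most $2\sqrt\zeta=\tau/(4\sqrt n)$.

Apply Theorem 4.1 to $U_h$ on $I_h$, with tolerance $\tau/2$ and failure probability $\delta/(\bar h+1)$. By the previous paragraph, its estimates satisfy (a) and (b) for $U$ with tolerance $\tau$. Since $\phi_i=\sum_hw_h\mu_{i,I_h}$ and $\sum_hw_h=1$, their weighted sums satisfy (7).

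Stratum $h$ has training cost $\tilde O(m/w_h)\,K_h=\tilde O(mn)$, because $1/w_h<2n$. There are $O(\log n)$ strata.

**Proof of (8).** Given its size $k$, the set $S_t\setminus\{i\}$ is uniformly distributed. Hence $\sigma_{i,I_h}\le d_if_h$, where $f_h^2=\mathbb Ef(k)^2$ for $t$ uniform on $I_h$. The number $f_h$ does not depend on $i$, so it suffices to show that $\sum_hw_hf_h\le73\bar f$.

For $h\ge1$ and $t\in I_h$, the size $k$ is binomial with mean at least $nw_h/2$. Chernoff's bound gives $\mathbb P(k<nw_h/4)\le e^{-nw_h/16}$. Thus
$$f_h\le f(\lfloor nw_h/4\rfloor)+f(0)e^{-nw_h/32}.$$
For a non-increasing function $g\ge0$ on $[0,1]$,
$$\sum_{h\ge1}w_hg(w_h)\le2\sum_{h\ge1}\int_{w_h/2}^{w_h}g\le2\int_0^1g.$$
So the two terms contribute at most $8\bar f$ and $64f(0)/n$ to $\sum_{h\ge1}w_hf_h$. Finally, $w_0f_0\le f(0)/n\le\bar f$. The total is at most $73\bar f$. ∎

### Appendix E: Proof of Theorem 4.3

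**Cost.** Each block takes two queries of size $k+1\le b_k$. The cost is at most $2\lceil n/b_k\rceil b_k\le4n$.

**Unbiasedness.** Fix $k$, $l$ and the first block $P$ that contains $i$. Write $b=b_k$. By (2),
$$\mathbb E[y_i\mid k,l,P]=\Big(\binom bk\binom b{k+1}\Big)^{-1/2}\sum_{S\subseteq P\setminus\{i\},\,|S|=k}\sin(\theta\Delta_i(S)).$$
The sum has $\binom{b-1}k$ terms, and
$$\binom{b-1}k=\frac{b-k}b\binom bk=\frac{k+1}b\binom b{k+1}.$$
So the conditional mean is $\alpha_k$ times the average of the sines. By symmetry, $P\setminus\{i\}$ is a uniform $(b-1)$-subset of $N\setminus\{i\}$. Therefore $\mathbb E[y_i\mid k,l]=\alpha_k\,\mathbb E\sin(\theta\Delta_i(S))$, where $S$ is a uniform $k$-subset of $N\setminus\{i\}$.

The Fourier series of the triangular wave is
$$x=\sum_{l\ge0}\frac{8}{\pi^2(2l+1)^2}(-1)^l\sin\frac{(2l+1)\pi x}2,\qquad|x|\le1 .$$
Stability allows us to take $x=\Delta_i(S)/\beta_k$. This gives $\mathbb E[(-1)^ly_i\mid k]=\alpha_k\phi_{i,k}/\beta_k$. Hence
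$$\mathbb E\hat\phi_i=\sum_k\frac{\beta_k}{n\Lambda\alpha_k}\cdot\Lambda\,\frac{\alpha_k\phi_{i,k}}{\beta_k}=\phi_i .$$

**Magnitude.** If $b_k=2k+1$, then $\alpha_k\ge1/2$. Otherwise $b_k=n$ and $k+1>n/2$. In both cases $1/\alpha_k\le2\sqrt{n/(n-k)}$. This bound increases with $k$, while $\beta_k$ does not increase. Chebyshev's sum inequality gives
$$|\hat\phi_i|=\Lambda\le2B\cdot\frac1n\sum_{j=1}^n\sqrt{n/j}\le4B .$$
The variance bound follows. By Hoeffding's inequality, each coordinate of the average errs by more than $\epsilon B$ with probability at most $2e^{-m\epsilon^2/32}$. A union bound completes the proof. ∎

### Appendix F: Proofs of Theorem 5.1 and Corollary 5.1

We first hide an arbitrary table of signs in a game with bounded marginal contributions.

**Lemma F.1.** *There is an absolute constant $C_0$ with the following property. Let $d,r\ge1$ and $n\ge C_0d^3r$. To each table $z$ with $2^d$ rows $z_q\in\{\pm1\}^r$ one can assign a game $F_z$ on $N$ such that:*

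1. *All marginal contributions are at most 1 in absolute value, and $F_z(S)=0$ when $|S|\le n/4$.*
2. *$F_z(S)$ is an integer in $[-r,r]$. It depends on at most one row of $z$, and that row is determined by $S$.*
3. *There are fixed players $i^+,i^-$ for $1\le i\le r$, and a number $\eta\ge1/3$ independent of $z$ and $i$, with*
$$\phi_{i^+}(F_z)-\phi_{i^-}(F_z)=\eta\,\bar z_i,\qquad\bar z=2^{-d}\sum_qz_q .$$

*Proof.* Reserve $r$ pairs of players $(i^+,i^-)$. Reserve also $d$ disjoint groups, each made of two halves of $n_0=\lfloor n/(4d)\rfloor$ players. For a coalition $S$, let $x_i=\mathbf 1\{i^+\in S\}-\mathbf 1\{i^-\in S\}$. Let $y_e$ be the number of members of $S$ in the first half of group $e$, minus the number in the second half. Define
$$\rho=\min\big\{|y_1|,\dots,|y_d|,\ (|S|-\lfloor n/4\rfloor)_+\big\}.$$
Write $[u]_\rho$ for $u$ clipped to $[-\rho,\rho]$. If $\rho=0$, set $F_z(S)=0$. Otherwise the signs of $y_1,\dots,y_d$ name a row $q$, and we set
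$$F_z(S)=[\langle z_q,x\rangle]_\rho .$$

Property 2 and the second part of Property 1 are immediate. Adding one player changes $\rho$ by at most 1. If $\rho=0$ before or after, then $F_z$ changes by at most 1. Otherwise the row is the same for both coalitions, and $\langle z_q,x\rangle$ changes by at most 1. The map $(u,\rho)\mapsto[u]_\rho$ is 1-Lipschitz in the maximum norm. This proves Property 1.

For Property 3, let $T$ contain each player other than $i^\pm$ independently with probability $t$. Condition in (1) on the presence of the other member of the pair. This gives
$$\phi_{i^+}-\phi_{i^-}=\int_0^1\mathbb E\big[F_z(T\cup\{i^+\})-F_z(T\cup\{i^-\})\big]\,dt .$$
The two coalitions have the same $\rho$ and the same row $q$. When $\rho>0$, the difference of their values is
$$z_{q,i}\big([\xi+1]_\rho-[\xi-1]_\rho\big),\qquad\xi=\sum_{j\ne i}z_{q,j}x_j .$$

The law of $T$ is invariant under swapping the members of a pair or the halves of a group. So, given $|T|$ and all $|x_j|$ and $|y_e|$, the signs of the nonzero $x_j$ and $y_e$ are independent and uniform. Under this conditioning, $\rho$ is fixed and $q$ is uniform. Moreover $\xi$ is independent of $q$ and has the law of $\xi_0=\sum_{j\ne i}x_j$. The identity in Property 3 follows, with
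$$\eta=\int_0^1\mathbb E\big([\xi_0+1]_\rho-[\xi_0-1]_\rho\big)\,dt .$$

The difference inside the expectation is nonnegative, and it equals 2 when $|\xi_0|+1\le\rho$. Fix $t\in[1/3,2/3]$ and take $C_0$ large. We bound three events.

- By Chebyshev's inequality, $|\xi_0|>2\sqrt r$ has probability at most $1/4$.
- Each $y_e$ takes any given value with probability $O(n_0^{-1/2})$. So $\min_e|y_e|<3\sqrt r$ has probability $O(d\sqrt{r/n_0})=O(C_0^{-1/2})$, which is at most $1/8$.
- We have $\mathbb E|T|+1\ge n/3$ and $3\sqrt r\le3n/C_0$. By Chebyshev's inequality, $|T|+1-\lfloor n/4\rfloor<3\sqrt r$ has probability at most $1/8$.

Outside these events, $|\xi_0|+1\le3\sqrt r\le\rho$. Hence $\eta\ge\frac13\cdot\frac12\cdot2=\frac13$. ∎

The family in Theorem 5.1 consists of the games $\beta F_z$, for the two choices of $(d,r)$ below. An estimate with error $\epsilon\beta$ yields a vector $\hat z$ with
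$$\|\hat z-\bar z\|_\infty\le6\epsilon. \tag{F.1}$$
Queries of size at most $n/4$ reveal nothing. Let $Q$ be the largest number of other queries in any execution.

**The quantum bound.** Let $r$ be the largest power of two with
$$r\le\min\Big\{(120\epsilon)^{-2},\ \frac n{8C_0\log_2^3(1/\epsilon)}\Big\}.$$
For suitable $c_0$ and $C$, we have $r\ge2$. Let $M\ge1$ be the largest power of two with $M\le1/(120\epsilon\sqrt r)$. Put $2^d=rM$. Then $rM\le\epsilon^{-2}$, so $d\le2\log_2(1/\epsilon)$, and Lemma F.1 applies.

Let $v_1,\dots,v_r$ be the rows of an $r\times r$ Hadamard matrix. Given hidden bits $b\in\{\pm1\}^{r\times M}$, let row $(j,e)$ of the table be $b_{j,e}v_j$. A query to the game can be simulated with two queries to $b$.

Put $R_j=\sum_eb_{j,e}$, so that $R_j=M\langle v_j,\bar z\rangle$. By (F.1) and orthogonality,
$$\sum_j\big(M\langle v_j,\hat z\rangle-R_j\big)^2=M^2r\,\|\hat z-\bar z\|_2^2\le36M^2r^2\epsilon^2\le r/400 .$$
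Rounding therefore recovers all but at most $r/100$ of the $R_j$. Each $R_j$ determines the parity $\pi_j=\prod_eb_{j,e}$. We obtain an algorithm that makes $2Q$ queries to $b$. With probability at least $2/3$, it outputs a string $o$ within Hamming distance $r/100$ of $\pi$.

The probability of each output is a multilinear polynomial in $b$ of degree at most $4Q$ (Beals et al., 2001). Average it over all $b$ with given parities $\pi$. A monomial survives only if, for each $j$, it contains all or none of $b_{j,1},\dots,b_{j,M}$. The average $P_o(\pi)$ is thus a nonnegative polynomial of degree at most $4Q/M$.

Suppose that $4Q/M\le r/100$. Let $\Gamma=\sum_{j\le r/100}\binom rj$, which is at most $2^{r/10}$. Each Fourier coefficient of a nonnegative function is bounded in absolute value by its mean. So $P_o(\pi)\le\Gamma\,\mathbb E_\pi P_o$. Each $o$ is within distance $r/100$ of exactly $\Gamma$ strings. For uniform $b$, the success probability is therefore at most
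$$2^{-r}\,\Gamma^2\sum_o\mathbb E_\pi P_o\le2^{-0.8r}<2/3,$$
a contradiction. Hence $Q>rM/400=\Omega(\sqrt r/\epsilon)$, which is the stated bound.

**The classical bound.** Let $L=2^d$ be the largest power of two not exceeding $c_1\epsilon^{-2}$, for a small constant $c_1$. Let $r=\lfloor n/(C_0d^3)\rfloor$, and draw the table uniformly at random. We may fix the estimator's random bits. Its transcript then takes at most $(2r+1)^Q$ values. Each answer constrains a single row, so the rows remain independent given the transcript.

Suppose that $Q\log_2(2r+1)\le Lr/100$. The conditional entropy of the table is then at least $0.99Lr$ bits. By subadditivity, there is a column $i$ whose $L$ entries have conditional entropies summing to at least $0.99L$.

By Markov's inequality, with probability at least $9/10$ the realized transcript leaves these entries a total entropy of at least $0.9L$. For such a transcript, at least $L/2$ of them have entropy at least $1/2$. Each of those takes both signs with probability at least $1/10$. So $L\bar z_i$ is a sum of independent bounded variables with total variance $\Omega(L)$.

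By the Berry–Esseen theorem, this sum lies in any given interval of length $12\epsilon L$ with probability $O(\epsilon\sqrt L+L^{-1/2})$. This is at most $1/2$ if we choose first $c_1$ and then $c_0$ small. Thus (F.1) holds with probability at most $1/10+1/2<2/3$, a contradiction. Hence $Q=\Omega(Lr/\log n)$, which proves Theorem 5.1. ∎

**Proof of Corollary 5.1.** A stable utility satisfies $|U|\le nB$, so $U/(2nB)$ is normalized. In Part 1, $B=\beta$. For the quantum upper bounds, apply the results of Section 4 to $U/(2nB)$ with $\tau=\epsilon/(4n)$. In Part 1, use Theorem 4.1 with $I=[0,1]$, noting that $\sigma_i\le\beta$ before rescaling. In Part 2, use Theorem 4.2 with $d_i=1$ and $f(k)=\beta_k/(2nB)$. In both parts, $m=O(\epsilon^{-2})$ suffices for the first estimate and $m=O(\sqrt n/\epsilon)$ for the second.

For the classical upper bounds, draw $k$ with probability $\beta_k/(nB)$, and then a uniform $k$-subset $S$ of $N\setminus\{i\}$. The variable $B\Delta_i(S)/\beta_k$ has mean $\phi_i$ and lies in $[-B,B]$. It takes two queries. By Hoeffding's inequality, $O(\epsilon^{-2}\log n)$ samples per player suffice.

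The lower bounds in Part 1 are Theorem 5.1. For Part 2, take $\beta=\beta_{n-1}$ in that theorem, so that its games are stable with profile $(\beta_k)$. Since $(j/n)^a\le n/j$ for $1\le j\le n$, we have $B\le H_n\beta_{n-1}$. Apply the theorem with $\epsilon H_n$ in place of $\epsilon$. Each query that it counts costs more than $n/4$. ∎
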